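# MINIMAL BIAS AND PANEL MINIMAX RATES IN NONPARAMETRIC REGRESSION AND AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

Abstract:

- Let a regression function have smoothness $q$ and let the unknown design density have smoothness $p$. The smallest pointwise bias attainable with $n$ observations and variance $V$ is shown to be of order $\max_{m\ge0}(n^{m+1}V)^{-s_m}$, for explicit exponents $s_m$ which decrease from $q$ to $\min\{p,q\}$. This yields the minimax rate for the mean curve of a panel in which every unit has its own curve and its own design, related in an arbitrary way. When $p<q$ the rate has infinitely many phases. The bias formula holds over the whole polynomial range if and only if $q\le3p+1$. Otherwise it remains a lower bound and is exact through its first two phases. The results cover independent data, strongly mixing data and autoregressions.

Key-Words:

- *nonparametric regression; autoregression; bias–variance trade-off; informative design; panel data; flat-top kernel.*

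AMS Subject Classification:

- 62G08, 62C20, 62M10.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be consecutive observations of a stationary process, let $f$ be the density of $X_t$, and let $r(x)=E[Y_t\mid X_t=x]$. Independent pairs give the usual regression problem, and $Y_t=X_{t+1}$ gives nonparametric autoregression. Suppose that $f$ has smoothness $p$ and $r$ has smoothness $q$ near $x$, and put $k=\min\{p,q\}$.

McMurry and Politis [11] showed that the Nadaraya–Watson estimator with an infinite order kernel and bandwidth $h$ has asymptotic bias $o(h^k)$ and asymptotic variance of order $1/(nh)$. The kernel therefore puts no limit on the bias. Local polynomial fitting (Fan [5]) replaces $k$ by $q$, so the appearance of $p$ is usually blamed on the estimator. Both analyses require $nh\to\infty$, and neither says how small the bias of an arbitrary estimator can be.

This question decides what can be learned from a panel. Suppose that $N$ independent units each supply $n$ observations, that unit $i$ has its own random pair $(f_i,r_i)$, and that the target is $\mu=E\,r_i(x)$. The design is *informative* if $f_i$ and $r_i$ are dependent. This happens when patients are examined more often while they are ill. It is built into autoregression, where $r_i$ helps to determine $f_i$.

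Pooling the units is then inconsistent, since it estimates $E[r_i(x)f_i(x)]/E f_i(x)$. Averaging separate estimates divides their variance by $N$ and leaves their bias unchanged. The best estimates to average may thus have a very large variance and a bias far below $n^{-q}$, the value which corresponds to $h=1/n$.

Define

$$s_0=q,\qquad s_m=k+\frac{(q-k)^2}{(m+1)q-k},\quad m\ge1. \tag{1.1}$$

We show that the smallest worst-case bias of an estimator with variance $V$ is of order

$$\max_{m\ge0}\,\big(n^{m+1}V\big)^{-s_m}, \tag{1.2}$$

and that the minimax root mean squared error for $\mu$ is of order

$$N^{-1/2}+\max_{m\ge0}\,\big(Nn^{m+1}\big)^{-s_m/(2s_m+1)}. \tag{1.3}$$

Here $V$ and $N$ may be as large as any power of $n$, provided that $q\le3p+1$. For $q>3p+1$ both expressions are lower bounds, and they are exact on a range which contains the phases $m=0$ and $m=1$. Far beyond that range (1.2) is shown to be unattainable, and we do not determine the exact order there. For all $p$ and $q$ we find the exact panel size at which an informative design starts to cost accuracy. We also show that in very short panels the governing smoothness is the $k$ of [11], whatever estimator is used.

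Trade-offs between bias and variance were established in Gaussian white noise by Low [10], and in several further models by Derumigny and Schmidt-Hieber [4]. Their pointwise bound corresponds to the term $m=0$ of (1.2). For designs independent of the curves, Cai and Yuan [2] obtained the rate $N^{-1/2}+(Nn)^{-q/(2q+1)}$ under integrated loss. Informative designs have been studied with linear random coefficients (Pesaran and Smith [12], Graham and Powell [6]) and with discrete regressors (Chernozhukov *et al.* [3]). We know of no earlier minimax rate for smooth curves with informative designs.

Polyanskiy and Wu [14] proved that the minimax risk for a linear functional of a mixing distribution is equivalent to a bias–variance problem. We use their duality idea to pass from (1.2) to (1.3), and our contribution is the solution of that problem. Truncated multiscale products were used for integral functionals by Kerkyacharian and Picard [9] and Robins *et al.* [15]. Rough designs are known to affect the estimation of error variances and treatment effects; see Aronow and Lopatto [1] and Hou and Li [7].

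Sections 2 and 3 introduce the kernels and the notation. Independent data are treated in Section 4, dependent data in Section 5, and panels in Section 6. The proofs are collected in Section 7.

## 2. INFINITE ORDER KERNELS

As in Politis and Romano [13] and McMurry and Politis [11], let $K$ be the inverse Fourier transform of an even function which equals 1 near the origin. We take that function to be infinitely differentiable with compact support. Then $K$ is a Schwartz function, its integral is 1, and its other moments vanish. Put $K_l=(-1)^lK^{(l)}/l!$. Integration by parts gives

$$\int z^sK_l(z)\,dz=1_{[s=l]},\qquad s,l\ge0. \tag{2.1}$$

**Definition 2.1.** A *null kernel* is a Schwartz function $U$ with $\int z^sU(z)\,dz=0$ for every integer $s\ge0$.

The following facts are immediate from the definition and (2.1).

**Lemma 2.1.** *If $U$ is null, so is $z^lU$ for every $l\ge0$. The kernel $U=z^{l'}K_l$ is null when $l'>l$. When $l'\le l$, the kernel $U(z)-2^{l'-l-1}U(z/2)$ is null.*

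Our construction multiplies kernels by powers of $z$ repeatedly. Infinite order kernels are convenient because this never exhausts their vanishing moments.

## 3. BACKGROUND AND NOTATION

We take $x=0$ and make assumptions only on $I=[-1,1]$. For $s>0$, the Hölder norm $|u|_s$ on $I$ is the sum of the supremum norms of the derivatives of order less than $s$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the last of them. The $L^2(I)$ norm is $\|u\|$. Fix $p,q>0$ and $L\ge16$.

**Assumption 1.** $|f|_p\le L$, $f(0)\ge1/L$, and $|r|_q\le L$.

**Assumption 2.** $E[Y_t^2\mid X_t=u]\le L$ for $u\in I$.

For a class $\mathcal P$ of distributions, the least variance compatible with bias $B$ is

$$V_n(B;\mathcal P)=\inf\Big\{\sup_{P\in\mathcal P}\operatorname{var}_P T\ :\ \sup_{P\in\mathcal P}|E_PT-r(0)|\le B\Big\}.$$

The infimum is over all estimators, and the bias is the exact finite sample bias. We compare $V_n$ with

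$$\mathcal V_n(B)=\max_{m\ge0}\,n^{-(m+1)}B^{-1/s_m}. \tag{3.1}$$

If $p\ge q$, the maximum is at $m=0$. If $p<q$, then

$$\frac1{s_m}=\frac{(m+1)q-p}{q\{q+(m-1)p\}},\qquad \frac1{s_{m+1}}-\frac1{s_m}=\frac1{b_m},\qquad b_m:=\frac{q\{q+(m-1)p\}(q+mp)}{(q-p)^2}. \tag{3.2}$$

The $b_m$ increase to infinity. With the convention $b_{-1}=0$, the $m$th term of (3.1) is therefore maximal exactly when $n^{-b_m}\le B\le n^{-b_{m-1}}$. We call this range *phase $m$*. Finally, put

$$b^*=\infty\ \text{ if } q\le3p+1,\qquad b^*=\frac{q(q-1)}{q-1-3p}\ \text{ if } q>3p+1.$$

We always have $b^*>b_1$ when $p<q$, because $q/b_1\ge1-3p/q$.

Let $g=rf$, let $\ell=\lceil q\rceil-1$, and let $\theta_l=r^{(l)}(0)/l!$ for $l\le\ell$. For a Schwartz function $U$ and an integer *level* $j\ge0$, define

$$f_j[U]=\int_I2^jU(2^ju)f(u)\,du,\qquad g_j[U]=\int_I2^jU(2^ju)g(u)\,du.$$

These are the expectations of kernel averages with bandwidth $2^{-j}$. When $U$ is null, we call $f_j[U]$ a *detail* of level $j$.

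**Lemma 3.1.** *Under Assumption 1, a detail of level $j$ is $O(2^{-jp})$. For any Schwartz function $U$, we have $f_j[U]=f(0)\int U+O(2^{-j\min\{p,1\}})$ and*

$$g_j[U]=\sum_{l=0}^{\ell}2^{-jl}\theta_l\,f_j[z^lU]+O(2^{-jq}). \tag{3.3}$$

Throughout, $n$ is sufficiently large. Constants may depend on $p,q,L,K$ and on exponents declared to be fixed, but not on $n$, $N$, $B$ or the distribution.

## 4. THE MINIMAL BIAS FOR I.I.D. DATA

Let $\mathcal P_{\rm iid}=\mathcal P_{\rm iid}(p,q)$ be the class of i.i.d. sequences which satisfy Assumptions 1 and 2. We give one lemma for the upper bound and one for the lower bound.

A ratio of kernel averages cannot be used when $h\ll1/n$, since the window is usually empty. A product of their expectations, however, can be estimated without bias by computing each factor on its own part of the sample. A factor of level $i$ with $2^i\ge n$ multiplies the second moment by about $2^i/n$. We therefore approximate $r(0)$ by a polynomial whose monomials are cheap in this sense. The variable $\kappa$ below stands for a rough value of $1/f(0)$.

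**Lemma 4.1.** *Let $p<q$, and fix $b<b^*$ and $\delta>0$. Let $B\ge n^{-b}$, and suppose that $J:=\lceil q^{-1}\log_2(1/B)\rceil$ exceeds $j_0:=\lceil\log_2n\rceil$. There is a list of at most $(\log n)^C$ monomials*

$$\gamma\,\kappa^s\,g_{i_0}[U_0]\,f_{i_1}[U_1]\cdots f_{i_d}[U_d],\qquad j_0\le i_0,\dots,i_d\le J, \tag{4.1}$$

*which does not depend on $f$ or $r$ and has the following properties. The numbers $|\gamma|,s,d$ are bounded, and the kernels belong to a fixed finite set. Whenever Assumption 1 holds and $|\kappa f(0)-1|\le n^{-\delta}$, the monomials sum to $r(0)+O(B)$. Moreover,*

$$\sum|\gamma|\prod_{\nu=0}^d2^{(i_\nu-j_0)/2}\le C\,\mathcal V_n(B)^{1/2}. \tag{4.2}$$

The lower bounds use the submodel $\mathcal Q\subset\mathcal P_{\rm iid}$ in which $X_t$ has density $(1+\phi)/2$ on $I$, $Y_t=\pm1$, and

$$\textstyle\int\phi=0,\qquad|\phi|_p\le1/2,\qquad|r|_q\le1/2.$$

Let $P_0$ be the member with $\phi=r=0$. For an estimator $T$ and functions $\rho,\phi_1,\dots,\phi_m$ with $\int\phi_\nu=0$, define

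$$W_m(\rho;\phi_1,\dots,\phi_m)=E_0\Big[T\sum Y_{t_0}\rho(X_{t_0})\,\phi_1(X_{t_1})\cdots\phi_m(X_{t_m})\Big],$$

where the sum is over distinct $t_0,\dots,t_m$. A small variance makes each of these forms small, while a small bias ties consecutive forms together.

**Lemma 4.2.** *Let $p<q$, and fix $m$ and $A$. If $\operatorname{var}_0T\le V$, then*

$$|W_m(\rho;\phi_1,\dots,\phi_m)|\le C\,(n^{m+1}V)^{1/2}\,\|\rho\|\prod_\nu\|\phi_\nu\|. \tag{4.3}$$

*Suppose also that $V\le n^A$, that the bias of $T$ on $\mathcal Q$ is at most $B$, where $B\ge n^{-A}$, and that the functions are smooth and supported in $|u|\le n^{-1/(p+1)}$. Then*

$$|W_0(\rho)-\rho(0)|\le CB\,|\rho|_q, \tag{4.4}$$

*and, for $m\ge1$,*

$$\Big|W_m(\rho;\phi_1,\dots,\phi_m)+\sum_{\nu=1}^mW_{m-1}\big(\rho\phi_\nu;(\phi_{\nu'})_{\nu'\ne\nu}\big)\Big|\le CB\,|\rho|_q\prod_\nu|\phi_\nu|_p. \tag{4.5}$$

*For (4.4), the bias bound is needed only under the uniform design.*

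These lemmas lead to matching bounds.

**Theorem 4.1.** *Fix $0<\epsilon<b<\infty$, and let $n^{-b}\le B\le n^{-\epsilon}$. Then $V_n(B;\mathcal P_{\rm iid})\ge c\,\mathcal V_n(B)$. If $b<b^*$, and in particular whenever $q\le3p+1$, then*

$$V_n(B;\mathcal P_{\rm iid})\asymp\max_{m\ge0}\,n^{-(m+1)}B^{-1/s_m}.$$

Solving for $B$ gives (1.2).

**Remark 4.1.** The $m$th term equals $(nH)^{-1}(nh)^{-m}$, where $h^{q+(m-1)p}=B$ and $H=h^{1-p/q}$. Informally, an estimator in phase $m$ must rely on the rare samples with $m$ design points within $h$ of the origin and one more within $H$.

The restriction $q\le3p+1$ cannot be relaxed.

**Theorem 4.2.** *Let $q>3p+1$. For every sufficiently large $b$ there is an $\eta>0$ such that $V_n(n^{-b};\mathcal P_{\rm iid})\ge c\,n^\eta\,\mathcal V_n(n^{-b})$.*

The attraction of infinite order kernels is that, at a given variance, the bias adjusts itself to the smoothness. For $n^{\epsilon-1}\le V\le1$ this remains true of the exact bias: one estimator attains the minimal order $(nV)^{-q}$ for all $p\ge p_0>0$ and $q\le q_0$ (see Case 1 in the proof of Theorem 4.1). For polynomially large variances it is impossible.

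**Theorem 4.3.** *Let $p<q$ and $V=n^v$, with $v>0$ fixed. If an estimator has variance at most $V$ and bias $O((nV)^{-q})$ on $\mathcal P_{\rm iid}(q,q)$, then its maximal bias on $\mathcal P_{\rm iid}(p,q)$ is at least $c\,n^{-q}(nV)^{-p}$.*

**Remark 4.2.** This bound equals (1.2) at $v=p/(q-p)$. For larger $v$ it exceeds (1.2) by a power of $n$, because every $s_m$ exceeds $p$. Taking $q=1$ and $p$ small shows that for no $v>0$ is a single estimator minimally biased for all $(p,q)$.

## 5. DEPENDENT DATA AND NONPARAMETRIC AUTOREGRESSION

Under dependence, least squares and ratio estimators typically acquire a further bias of order $1/n$, as Hurwicz [8] found for linear autoregression. This is much larger than most of the biases considered here. We show that it can be removed at no cost in the order of the variance. Let $\alpha(t)$ be the strong mixing coefficients of $(X_t,Y_t)$.

**Assumption 3.** The process is strictly stationary, and for every $t\ge1$:

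(i) $(X_0,X_t)$ has a density on $I^2$ which is bounded by $L$;

(ii) $E\big[|Y_0Y_t|\,\big|\,X_0,X_t\big]\le L$ when $X_0,X_t\in I$;

(iii) $\alpha(t)\le Le^{-t/L}$.

Parts (i) and (ii) are local forms of conditions used in [11]. Part (iii) is stronger than the polynomial mixing assumed there. Let $\mathcal P_{\rm mix}$ be the class defined by Assumptions 1–3. Let $\mathcal P_{\rm AR}$ be the subclass in which $X_t$ is a Markov chain and $Y_t=X_{t+1}$. Its errors are martingale differences, and need not be independent.

**Theorem 5.1.** *Theorems 4.1–4.3 remain true when $\mathcal P_{\rm iid}$ is replaced by $\mathcal P_{\rm mix}$ or by $\mathcal P_{\rm AR}$.*

## 6. PANELS WITH INFORMATIVE DESIGNS

Let $\mathcal P$ be any of $\mathcal P_{\rm iid}$, $\mathcal P_{\rm mix}$ and $\mathcal P_{\rm AR}$. Distributions $P_1,\dots,P_N$ are drawn independently from an unknown law $\pi$ on $\mathcal P$. Given these, we observe $N$ independent series of length $n$, the $i$th from $P_i$. No condition is placed on $\pi$. With $\mu(\pi)=\int r_P(0)\,\pi(dP)$, define

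$$\mathcal R_{N,n}=\inf_{\hat\mu}\sup_\pi\big\{E(\hat\mu-\mu(\pi))^2\big\}^{1/2},\qquad \Delta_{N,n}=\max_{m\ge0}\big(Nn^{m+1}\big)^{-s_m/(2s_m+1)}.$$

The infimum is over all functions of the whole panel.

**Theorem 6.1.** *Fix $b<\infty$ and suppose that $\Delta_{N,n}\ge n^{-b}$. Then $\mathcal R_{N,n}\ge c\,(N^{-1/2}+\Delta_{N,n})$. If $b<b^*$, then*

$$\mathcal R_{N,n}\asymp N^{-1/2}+\Delta_{N,n}.$$

*In particular, when $q\le3p+1$ this is the minimax rate whenever $N$ is bounded by a fixed power of $n$.*

The next conclusions need no restriction on $p$ and $q$.

**Corollary 6.1.** *Let $p,q>0$, and let $N$ be bounded by a fixed power of $n$.*

(**a**) *The rate $N^{-1/2}$ is attainable if and only if $N=O(n^{2q})$.*

(**b**) *The rate $N^{-1/2}+(Nn)^{-q/(2q+1)}$ of noninformative designs is attainable if and only if $p\ge q$ or $N=O\big(n^{(2q^2+p)/(q-p)}\big)$.*

(**c**) *If $n=\lceil N^\epsilon\rceil$, the lower and upper limits of $\log(1/\mathcal R_{N,n})/\log N$ as $N\to\infty$ both tend to $k/(2k+1)$ as $\epsilon\downarrow0$.*

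Table 1: Minimax rates when $N=n^e$.

| $p=1/4,\ q=1$ | Rate | $p=1,\ q=2$ | Rate |
|---|---|---|---|
| $e\le2$ | $N^{-1/2}$ | $e\le4$ | $N^{-1/2}$ |
| $2\le e\le3$ | $(Nn)^{-1/3}$ | $4\le e\le9$ | $(Nn)^{-2/5}$ |
| $3\le e\le19/3$ | $(Nn^2)^{-4/15}$ | $9\le e\le31$ | $(Nn^2)^{-4/11}$ |
| $19/3\le e\le11$ | $(Nn^3)^{-5/21}$ | $31\le e\le65$ | $(Nn^3)^{-6/17}$ |
| $e\to\infty$ | $N^{-1/6+o(1)}$ | $e\to\infty$ | $N^{-1/3+o(1)}$ |

**Remark 6.1.** The estimator which attains these rates uses $p$, $q$ and $L$. It is built to establish the rates, and we make no claim about its constants or its behavior in small samples.

## 7. TECHNICAL PROOFS

**Proof of Lemma 3.1:** Replace $f$ by its Taylor polynomial at 0. The remainder is $O(|u|^p)$ and contributes $O(2^{-jp})$. Extending the integral of the polynomial from $I$ to $\mathbb R$ changes it by less than any power of $2^{-j}$. This gives the first two claims. For (3.3), multiply $r(u)=\sum_l\theta_lu^l+O(|u|^q)$ by $2^jU(2^ju)f(u)$ and integrate over $I$. □

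**Proof of Lemma 4.1:** We start from $\theta_0=r(0)$ and remove the unknown $\theta_l$ by repeated use of two identities. Put $\Lambda=\log_2(1/B)$.

*Step 1: the identities.* For $j_0\le j\le J$ and $0\le l,l'\le\ell$, define

$$\vartheta_j(l)=2^{-jl}\theta_l,\qquad G_j(l)=g_j[K_l],\qquad F_j(l,l')=f_j[z^{l'}K_l].$$

By (3.3), $G_j=F_j\vartheta_j+O(2^{-jq})$. Let $F_j^0$ be the lower triangular matrix with entries $2^{-(j-j_0)(l-l')}F_{j_0}(l,l')$, $l'\le l$.

By Lemma 2.1, $F_j(l,l')$ is a detail of level $j$ when $l'>l$, and $F_i(l,l')-2^{l'-l}F_{i-1}(l,l')$ is a detail of level $i$ when $l'\le l$. After telescoping, each entry of $F_j-F_j^0$ is a combination, with coefficients in $[0,1]$, of at most one detail from each of the levels $j_0,\dots,j$.

Lemma 3.1 gives $F_j^0=f(0)\,\mathrm{Id}+O(n^{-\min\{p,1\}})$. For a large fixed $S$, the matrix $A_j=\kappa\sum_{s<S}(\mathrm{Id}-\kappa F_j^0)^s$ thus satisfies

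$$A_jF_j^0=\mathrm{Id}-(\mathrm{Id}-\kappa F_j^0)^S=\mathrm{Id}+O(2^{-Jq}).$$

It follows that

$$\vartheta_j=A_jG_j-A_j(F_j-F_j^0)\,\vartheta_j+O(2^{-jq}). \tag{7.1}$$

The second identity is (3.3) for a null kernel:

$$\theta_0f_j[U]=g_j[U]-\sum_{l'=1}^{\ell}2^{-jl'}\theta_{l'}f_j[z^{l'}U]+O(2^{-jq}). \tag{7.2}$$

Each $f_j[z^{l'}U]$ here is again a detail.

*Step 2: the construction.* A *term* is an expression

$$c\,\Phi\,\theta_l\,D_1\cdots D_m.$$

In this proof $c$ denotes the term's known positive coefficient. The factor $\Phi$ is a polynomial in $\kappa$ and the entries of $F_{j_0}$, with bounded degree and coefficients. The $D_\nu$ are details, with levels $\mathbf i=(i_1,\dots,i_m)$. Write $\sigma=\sum i_\nu$ and $i^*=\max i_\nu$. For $m\ge1$ put

$$\tau_m=\frac{\Lambda}{q+(m-1)p},\qquad\omega(\mathbf i)=\prod_{\nu=1}^m\big(1+|i_\nu-\tau_m|\big)^{-2},$$

and put $\omega=1$ for $m=0$. Fix an integer $M\ge2b/p$. Begin with the term $\theta_0$, and apply to each term the first of the following rules which fits.

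1. *Discard* it if $m=M$.
2. *Exchange* it if $l=0$, $m\ge1$ and $c\,2^{-(q-p)i^*-p\sigma}\le B\omega(\mathbf i)$. That is, apply (7.2) to $\theta_0$ and a detail of level $j=i^*$, and retain the other details.
3. *Expand* it. That is, substitute for $\theta_l$ from row $l$ of (7.1), at the smallest level $j\ge j_0$ with $c\,2^{-(q-l)j-p\sigma}\le B\omega(\mathbf i)$, and retain all details.

Exchanges and expansions have a common description. Call $a=c2^{jl}$ the *amplitude* of the operation, and let the retained details have number $m'$ and level sum $\sigma'$. The operation commits an error of order

$$a\,2^{-qj-p\sigma'}\le B\omega(\mathbf i). \tag{7.3}$$

It outputs boundedly many monomials (4.1). They have $|\gamma|\le Ca$, and they contribute at most $Cw$ to (4.2), where the *weight* $w$ is given by

$$w^2=a^2\,2^{(j-j_0)+(\sigma'-m'j_0)}.$$

It also creates new terms, its *children*. A child with index $l'$ has coefficient $a2^{-jl'}$, and contains the retained details and one more, of some level $i\in[j_0,j]$. There are boundedly many children for each $i$. In an expansion the new detail is appended to the list. In an exchange it takes the place of the old one, with $i=j$ and $l'\ge1$.

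Every child of an exchange is expanded, so there are at most $2M+1$ generations. We check by induction that every operation has $j\le J$ and $a\le1$. The first has $j=J$ and $a=1$. Suppose the claim holds for a given operation and its ancestors. Its children then have $\omega\ge(\log n)^{-C}\ge2^{-pj_0}$.

A child with $l'=0$ has amplitude $a\le1$. If it is expanded, level $J$ meets the requirement in rule 3. For a child with $l'\ge1$, (7.3) shows that the left side of that requirement, at a level $j'\le j$, is

$$a\,2^{-jl'-(q-l')j'-p\sigma'-pi}\le B\,2^{(q-1)(j-j')-pi}. \tag{7.4}$$

So level $j$ meets the requirement. The chosen level satisfies $j'\le j$, and the new amplitude is $a2^{-l'(j-j')}\le a$. This proves the claim.

*Step 3: the error.* The level lists of the ancestors of a term are initial segments of its own list. Each list therefore occurs in boundedly many terms, and there are $O(J^M)$ terms in all. Since $\sum_{\mathbf i}\omega(\mathbf i)\le C$, the errors (7.3) sum to $O(B)$. A discarded term is $O(2^{-pMj_0})=O(B^2)$, and $B<n^{-q}$, so the discarded terms also sum to $O(B)$.

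*Step 4: expansions with $l=0$.* Call these operations *principal*. The first has $w^2\le2n^{-1}B^{-1/q}$. Consider one with $m\ge1$, and put

$$e_\nu=i_\nu-\tau_m,\qquad\bar e=\frac1m\sum e_\nu,\qquad E=\max|e_\nu|,\qquad\xi=\log_2(1/\omega)\le2m\log_2(1+E).$$

The term was not exchanged and $c\le1$, so $(q-p)i^*+p\sigma\le\Lambda+\xi$. Equivalently,

$$\{q+(m-1)p\}\,\bar e+(q-p)(\max e_\nu-\bar e)\le\xi.$$

This bounds both $\max e_\nu-\bar e$ and $|\bar e|$ by expressions of the form $C_1\xi-C_2\bar e$ with $C_2>0$. Since $E\le|\bar e|+m(\max e_\nu-\bar e)$ and $\xi$ is logarithmic in $E$, there is a $c_0>0$ with

$$\sigma=m\tau_m+m\bar e\le m\tau_m-c_0E+C. \tag{7.5}$$

If $j>j_0$, then $j\le(\Lambda+\xi-p\sigma)/q+1$. By (3.2), $\Lambda/q+(1-p/q)m\tau_m=\Lambda/s_m$. Hence, for some $c_1>0$,

$$w^2\le n^{-(m+1)}2^{j+\sigma}\le C\,n^{-(m+1)}B^{-1/s_m}\,2^{-c_1E}.$$

If $j=j_0$, we use $m\tau_m\le\Lambda/s_{m-1}$, which holds because $s_{m-1}\le p+(q-p)/m$. It gives

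$$w^2\le n^{-m}2^\sigma\le C\,n^{-m}B^{-1/s_{m-1}}\,2^{-c_0E}.$$

Summing over the lists $\mathbf i$, we find that the principal operations have total weight $O(\mathcal V_n(B)^{1/2})$.

*Step 5: the other operations.* Take any operation, with level $j$ and weight $w$. Let $w'$ be the weight of a nonprincipal operation performed on one of its children, whose new detail has level $i$. If the child has $l'=0$, it is exchanged, and $(w'/w)^2=2^{i-j}$. If $l'\ge1$, it is expanded at a level $j'\le j$, and

$$(w'/w)^2=2^{\,i-j_0-(2l'+1)(j-j')}\le2^{\,i-j_0-3(j-j')}.$$

When $j'=j_0$, this is at most $2^{i-j}$. When $j'>j_0$, level $j'-1$ fails the requirement in rule 3, so (7.4) gives $j-j'\ge pi/(q-1)-C\log\log n$. Then

$$(w'/w)^2\le(\log n)^C\,n^{-1}\,2^{\,i\{1-3p/(q-1)\}}\le(\log n)^C\,n^{-1+b/b^*},$$

where $b/b^*=0$ if $b^*=\infty$. Since $b<b^*$ and there are $O(\log n)$ children, the sum of all these $w'$ is at most $Cw$.

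Every nonprincipal operation descends from a principal one through boundedly many such steps. The total weight is therefore $O(\mathcal V_n(B)^{1/2})$, which proves (4.2). □

**Proof of Lemma 4.2:** Under $P_0$, the summands which multiply $T$ in $W_m$ have mean zero. Two of them are orthogonal unless they have the same $t_0$ and the same set $\{t_1,\dots,t_m\}$. The Cauchy–Schwarz inequality gives (4.3).

For the other claims, normalize so that $|\rho|_q=|\phi_\nu|_p=1$, and put $R=n^{p/(2p+2)}$. Taylor expansion from an end of the support shows that each of these functions has supremum $O(R^{-2})$ and squared $L^2$ norm $O(n^{-1}R^{-2})$. For $z\in\mathbb C^{m+1}$, let

$$\mathcal L_z=\prod_{t=1}^n\Big(1+\sum_{\nu=1}^mz_\nu\phi_\nu(X_t)\Big)\big(1+z_0Y_t\rho(X_t)\big),\qquad\Psi(z)=E_0[T\mathcal L_z].$$

On the polydisc of radius $R$ we have $E_0\mathcal L_z=1$ and $E_0|\mathcal L_z|^2\le(1+C/n)^n$. Thus $|\Psi(z)-\Psi(0)|\le CV^{1/2}$ there. Let $\Psi_S$ be the Taylor polynomial of $\Psi$ of a large fixed degree $S>m$. By Cauchy's estimates,

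$$|\Psi-\Psi_S|\le CV^{1/2}R^{-S}\le CB$$

on the unit polydisc.

For real $z$ with $\max|z_\nu|\le1/(2m+2)$, $\mathcal L_z$ is the likelihood ratio of a member of $\mathcal Q$ with regression function $z_0\rho$. So $\Psi_S(z)-z_0\rho(0)=O(B)$ on this cube. All norms on polynomials of degree $S$ are equivalent, and hence each coefficient of this polynomial is $O(B)$.

The coefficient of $z_0z_1\cdots z_m$ is the expression in (4.4) when $m=0$, and that in (4.5) when $m\ge1$. Indeed, the $\phi_\nu$ must be evaluated at distinct observations, and at most one of these can be the observation which carries $\rho$. □

**Proof of Theorem 4.1:** We prove the upper bound directly for $\mathcal P_{\rm mix}$, which contains $\mathcal P_{\rm iid}$ after $L$ is enlarged. We may assume that $p<q$. Otherwise, replace $p$ by a number so close to $q$ from below that $b^*=\infty$ and $b_0>b$; this does not change $\mathcal V_n(B)$. It is enough to obtain bias $O(B)$, since we can enlarge $b$ slightly and use $\mathcal V_n(B/C)\le C^{1/k}\mathcal V_n(B)$.

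Let $J$ be as in Lemma 4.1, and now put $j_0=\min\{J,\lceil\log_2n\rceil\}$. Then $2^{j_0}$ lies between a positive power of $n$ and $2n$. Take a large fixed number $D$ of blocks of $n'=\lfloor n/(2D)\rfloor$ consecutive observations, separated by gaps of length $n'$.

On one block, estimate $f_j[U]$ by the average of $2^jU(2^jX_t)1_I(X_t)$. Estimate $g_j[U]$ in the same way, with the extra factor $Y_t1_{[|Y_t|\le B^{-2}]}$. By Assumption 2, truncation changes the mean by $O(B^2)$. The summands have bounded means and second moments $O(2^j)$. By Assumption 3 and the covariance inequality for bounded mixing variables, their lag $t$ covariances are at most $C\min\{1,n^Ce^{-t/L}\}$ in absolute value. These sum to $O(\log n)$, so each average has variance $O(2^j/n)$.

Let $\tilde f$ be the uniform kernel estimate of $f(0)$ from one block, with bandwidth $2^{-j_0/2}$. Put

$$\hat\kappa=1/\max\{\tilde f,1/L\},\qquad\kappa=E\hat\kappa.$$

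The same calculation gives $\operatorname{var}\hat\kappa\le C\operatorname{var}\tilde f=O(2^{j_0/2}/n)$. Together with Assumption 1, it gives $|\kappa f(0)-1|\le n^{-\delta}$ for some $\delta>0$ which depends only on $p$, $q$ and $\epsilon$.

Given a list of monomials (4.1) of degree at most $D$, estimate the factors of each monomial on distinct blocks, multiply, and add the results to obtain $T$. For variables $Z_1,\dots,Z_D$ bounded by 1 and measurable with respect to the successive blocks, the inequality of Volkonskii and Rozanov [17] states that

$$\Big|E\prod Z_i-\prod EZ_i\Big|\le16(D-1)\,\alpha(n').$$

All our block statistics are bounded by $n^C$. The first two moments of $T$ thus differ by exponentially small amounts from their values under independent blocks, and we may calculate as if the blocks were independent.

*Case 1: $j_0=J$.* Use the first coordinate of $\kappa\sum_{s<S}(\mathrm{Id}-\kappa F_J)^sG_J$, with $F_J$ and $G_J$ as in Step 1 above. By Lemma 3.1, it equals $\theta_0+O(2^{-Jq})$ for a large fixed $S$. It has boundedly many monomials, whose estimated factors have bounded means and variances $O(2^J/n)=O(1)$. Hence $T$ has bias $O(B)$ and variance $O(n^{-1}B^{-1/q})$. The argument is unchanged if $\ell$ and $S$ are increased, with $\theta_l=0$ for $l\ge q$. So for a given $J$ the same $T$ serves for all $p\ge p_0$ and $q\le q_0$.

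*Case 2: $j_0<J$.* Use the list of Lemma 4.1. The bias is $O(B)+O(B^2(\log n)^C)=O(B)$. An estimated factor of level $i$ has $L^2$ norm $O(2^{(i-j_0)/2})$. Minkowski's inequality and (4.2) give $ET^2\le C\mathcal V_n(B)$.

We turn to the lower bound. Let $T$ have bias at most $B$ and variance at most $V$ on $\mathcal Q$. Fix a smooth $\phi$, supported in $[-1/2,1/2]$, with $\phi(0)=1$ and $\int\phi=0$. Fix a smooth even $\psi$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Write $\phi_h=\phi(\cdot/h)$ and $\psi_H=\psi(\cdot/H)$. Let $\Gamma$ be a large constant.

For the term $m=0$, take the uniform design and $r=3Bz\phi_h$, where $0\le z\le1$ and $h=\Gamma B^{1/q}$. The mean of $T$ rises by at least $B$ along this path, so its derivative is at least $B$ somewhere. The Fisher information is $O(nB^2h)$. The Cramér–Rao inequality gives $V\ge c\,n^{-1}B^{-1/q}$.

Now let $p<q$, and let $B$ lie in phase $m\ge1$. The index $m$ is bounded in terms of $b$. We may assume that $V\le n^A$ for a large fixed $A$. Put

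$$h=\Gamma B^{1/\{q+(m-1)p\}},\qquad H=\Gamma\,(h/\Gamma)^{1-p/q}.$$

Since $B\le n^{-b_{m-1}}$, (3.2) gives

$$h\le H\le\Gamma\,n^{-\{q+(m-2)p\}/(q-p)}\le\Gamma/n, \tag{7.6}$$

so Lemma 4.2 applies. By the definitions of $h$ and $H$,

$$BH^{-q}h^{-mp}\le\Gamma^{-q},\qquad Bh^{-q-(m-1)p}\le\Gamma^{-q}. \tag{7.7}$$

Let $\phi_h^{[s]}$ denote $s$ arguments equal to $\phi_h$, and define

$$x_0=W_m(\psi_H;\phi_h^{[m]}),\qquad x_\nu=W_{m-\nu}(\phi_h^\nu;\phi_h^{[m-\nu]}),\quad1\le\nu\le m.$$

As $\psi_H\phi_h=\phi_h$, it follows from (4.4), (4.5) and (7.7) that

$$x_m=1+O(\Gamma^{-q}),\qquad x_\nu+(m-\nu)x_{\nu+1}=O(\Gamma^{-q}),\quad0\le\nu<m,$$

with constants free of $\Gamma$. For large $\Gamma$, therefore,

$$|W_m(\psi_H;\phi_h^{[m]})|\ge1/2. \tag{7.8}$$

Now (4.3) gives $V\ge c\,n^{-(m+1)}H^{-1}h^{-m}\ge c'n^{-(m+1)}B^{-1/s_m}$. Note that for $m\ge1$ only the variance under $P_0$ has been used. □

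**Proof of Theorem 4.2:** Let $B=n^{-b}$, and keep $T$, $V$, $m$, $h$ and $H$ from the preceding proof. As $b$ grows, $m$ tends to infinity. Since $q>3p+1$, (7.6) shows that $nH^{1-3p/(q-1)}\le n^{-1}$ once $b$ is large. For a small $\eta>0$, define $H_1$ and $H_2$ by

$$H_1=n^{-\eta}H,\qquad H_2^{q-1}H_1^{p+1}=n^\eta H^q.$$

Then $H_2=H^{1-p/(q-1)}n^{\eta(p+2)/(q-1)}$. If $\eta$ is small enough, we have $h\le H_1$, $2H\le H_2$ and $nH_2^3\le H_1^2$. In particular, $H_2\le1/n$. Put

$$\rho(u)=u\,\psi_{H_2}(u),\qquad\chi(u)=\{\psi_H(u)-\psi_{H_1}(u)\}/u.$$

The function $\chi$ is smooth and odd, it vanishes for $|u|\le H_1/2$, and $\rho\chi=\psi_H-\psi_{H_1}$. Moreover,

$$|\rho|_q\le CH_2^{1-q},\quad|\chi|_p\le CH_1^{-1-p},\quad\|\rho\|^2\le CH_2^3,\quad\|\chi\|^2\le C/H_1,\quad\|\rho\phi_h\|^2\le Ch^3.$$

By (4.5) and (7.7),

$$W_m(\psi_H;\phi_h^{[m]})=W_m(\psi_{H_1};\phi_h^{[m]})-W_{m+1}(\rho;\phi_h^{[m]},\chi)-mW_m(\rho\phi_h;\phi_h^{[m-1]},\chi)+O(n^{-\eta}).$$

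Apply (7.8) on the left and (4.3) on the right. We obtain

$$1\le CVn^{m+1}h^m\big(H_1+nH_2^3/H_1+h^2/H_1\big)\le3CVn^{m+1}h^mHn^{-\eta},$$

which is the desired bound. □

**Proof of Theorem 4.3:** The members of $\mathcal Q$ with uniform design belong to $\mathcal P_{\rm iid}(q,q)$. With $h=\Gamma/(nV)$ and $\Gamma$ large, (4.4) gives $W_0(\phi_h)\ge1/2$. Let $H=c_2/n$, so that $h\le H$ for large $n$. If $c_2>0$ is small, (4.3) gives

$$|W_1(\psi_H;\phi_h)|\le C(\Gamma c_2)^{1/2}\le1/4.$$

Let $B$ be the larger of $n^{-A}$ and the maximal bias on $\mathcal Q$, where $A>q+p(1+v)+v$. Then (4.5) yields $1/4\le CBH^{-q}h^{-p}$. Hence $B\ge c\,n^{-q}(nV)^{-p}$, and this exceeds $n^{-A}$. □

**Proof of Theorem 5.1:** The upper bound has been proved already. For the lower bounds we turn a sample from $\mathcal Q$ into an autoregression.

Let $(X_t',Y_t')$ be i.i.d. from a member of $\mathcal Q$ with design density $f$ and regression function $r$. Independently, let $Z_t$ be i.i.d. uniform on $[2,4]$. Let $\zeta_t$ be an independent stationary Markov chain on $\{0,1\}$ which always moves from 1 to 0, and which moves from 0 to either state with probability $1/2$. Define

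$$X_t=\begin{cases}X_t'&\text{if }\zeta_t=1,\\ Y_{t-1}'Z_t&\text{if }\zeta_{t-1}=1,\\ Z_t&\text{otherwise.}\end{cases}$$

This is a stationary Markov chain with $|X_t|\le4$. On $I$ it has density $f/3$ and autoregression function $3r$, and its pair densities on $I^2$ are at most 1. All states outside $I$ have the same transition law, and from any state the next one is outside $I$ with probability at least $1/2$. The pairs $(X_t,X_{t+1})$ therefore have $\alpha(t)\le2^{-\lfloor(t-1)/2\rfloor}$, and the process belongs to $\mathcal P_{\rm AR}$.

The path $X_1,\dots,X_{n+1}$ is a function of $n+2$ i.i.d. pairs and of auxiliary variables with a known law. Given an estimator based on the path, average it over the auxiliary variables and divide by 3. The result is an estimator on $\mathcal Q$ with no larger bias or variance. All the lower bounds were proved on $\mathcal Q$, and replacing $n$ by $n+2$ affects only their constants. □

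**Proof of Theorem 6.1:** Write $\Delta=\Delta_{N,n}$. Then $\Delta\le n^{-k/(2k+1)}$ and $\mathcal V_n(\Delta)=N\Delta^2$, and the maxima which define $\Delta$ and $\mathcal V_n(\Delta)$ are attained at the same $m$.

For the upper bound, apply the estimator of Theorem 4.1 with $B=\Delta$ to each unit, and average. The summands are i.i.d., with bias at most $\Delta$ and variance at most $C\mathcal V_n(\Delta)+(L+1)^2$. The mean squared error is $O(\Delta^2+1/N)$.

For the lower bound, the construction in the preceding proof reduces the problem to laws $\pi$ on $\mathcal Q$. We use the two-point bound of Tsybakov [16, Theorem 2.2]: if two laws of the panel have bounded Kullback–Leibler divergence, then $\mathcal R_{N,n}$ is at least a constant times the difference between their values of $\mu$.

Mixing the constant curves $1/2$ and $-1/2$, with weight $1/2$ or $1/2+N^{-1/2}/4$ on the first, gives the bound $cN^{-1/2}$. Giving all units the uniform design and either $r=0$ or $r=ch^q\phi_h$, with $h=(Nn)^{-1/(2q+1)}$, gives the term $m=0$.

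Suppose that the maximum is attained at some $m\ge1$. Here we use duality as in [14]. Put $V=c_3N\Delta^2$ with $c_3>0$ small, and let

$$\mathcal T=\{T:\ E_0T=0,\ E_0T^2\le V\}.$$

By the proof of Theorem 4.1, each $T\in\mathcal T$ has absolute bias greater than $\Delta$ at some member of $\mathcal Q$. The set $\mathcal T$ is weakly compact and each bias is weakly continuous in $T$, so finitely many members $Q_1,\dots,Q_s$ suffice. Let them have regression functions $r_i$ and $n$-sample likelihood ratios $\mathcal L_i$ with respect to $P_0$.

The convex set $\{(r_i(0)-E_0[T\mathcal L_i])_{i\le s}:T\in\mathcal T\}$ does not meet the cube $[-\Delta,\Delta]^s$. A separating hyperplane gives numbers $\gamma_i$, with $\sum|\gamma_i|=1$, such that

$$d:=\sum_i\gamma_ir_i(0)\ge\Delta+V^{1/2}\Big\|\sum_i\gamma_i(\mathcal L_i-1)\Big\|_{L^2(P_0)}.$$

Let $\pi_\pm$ put mass $\Delta\max\{\pm\gamma_i,0\}/(2d)$ on $Q_i$. Put the remaining mass, which is at least $1/2$, on $P_0$. Then $\mu(\pi_+)-\mu(\pi_-)=\Delta/2$.

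Under $\pi_+$ and $\pi_-$, the densities of one unit's data with respect to $P_0$ are at least $1/2$, and they differ by at most $\Delta/(2V^{1/2})$ in $L^2(P_0)$. Their $\chi^2$ divergence is thus at most $1/(2c_3N)$. The two panels have Kullback–Leibler divergence at most $1/(2c_3)$, and so $\mathcal R_{N,n}\ge c\Delta$. □

**Proof of Corollary 6.1:** If $p\ge q$, then $\Delta_{N,n}=(Nn)^{-q/(2q+1)}$ and $b^*=\infty$. If $p<q$, the terms $m=0$ and $m=1$ of $\Delta_{N,n}$ both equal $n^{-b_0}$ at $N_0=n^{(2q^2+p)/(q-p)}$. For $N=O(N_0)$, $\Delta_{N,n}$ has the order of its first term, and the upper bound applies because $b_0<b^*$. If $N/N_0$ is unbounded, so is the ratio of the second term to the first. The first term is $O(N^{-1/2})$ exactly when $N=O(n^{2q})$, and $N_0\ge n^{2q}$. This proves (a) and (b).

For (c), the lower bound shows that the upper limit is at most $\{1+(m+1)\epsilon\}s_m/(2s_m+1)$ for every $m$. Let $\epsilon\downarrow0$ and then $m\to\infty$. The upper bound, applied with $k$ in place of $q$ and a larger $L$, shows that the lower limit is at least $k/(2k+1)$. □
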